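# ON CONE ORDERINGS AND THE RECOGNITION OF HIDDEN LEONTIEF SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system $Ax=b,\ x\ge 0$, with $A$ of full row rank, is hidden Leontief if some nonsingular $D$ makes $DA$ Leontief and $Db$ nonnegative. Equivalently, some simplicial cone ordering makes $b^Ty$ isotone and turns every nonempty set $\{y: A^Ty\ge c\}$ into a meet semilattice with a least element. We show that, for rational data, this property can be decided in polynomial time when the feasible set is bounded, however degenerate it may be. Without boundedness the problem is NP-complete, even when $b=0$ and $A$ has entries $0,\pm1$.

For bounded systems with a strictly positive solution, we also characterize the property combinatorially, and show that the column partitions of any two Leontief forms are connected by elementary exchanges. It follows that the face lattice of a polytope determines whether it is affinely isomorphic to the state-action polytope of a discounted Markov decision process. This can be tested in polynomial time from a rational inequality description.

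AMS Subject Classification: 90C05, 90C40, 90C60, 52B05, 15B48

Key Words: cone orderings, least elements, hidden Leontief systems, Markov decision processes, NP-completeness.

## EXPLANATION

Linear programs arising from dynamic programming and input-output models have a sign pattern which permits special solution methods. Taking linear combinations of the equations destroys the pattern but leaves the problem unchanged. This paper asks whether the pattern can be recovered. It can be recovered efficiently if the feasible region is bounded. In general, recovering it is as hard as the satisfiability problem.

## 1. INTRODUCTION

Cottle and Veinott [2] characterized the polyhedral sets having least elements, and related them to Leontief matrices. Pang [9] extended their theory to orderings induced by simplicial cones. He used it to characterize a class of linear complementarity problems solvable as linear programs, and observed that the dual programs become Leontief substitution systems after a row transformation. Such hidden Leontief systems had been introduced by Saigal [11]. Choosing the transformation amounts to choosing the cone ordering. To apply the theory to a given linear program, one must therefore be able to find the ordering.

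The closest earlier work is that of Dantzig and Veinott [3], who recognize bounded hidden Leontief systems by solving about one linear program per row. Their setting is the one in which the transformed right-hand side $Db$ is strictly positive. (This convention is quoted from memory; the abstract of [3] does not state it.) Every feasible basis is then nondegenerate, and ratio tests at a single vertex reveal which columns have their positive entries in the same row. Provan and Billera [10] determined the face structure in the nondegenerate bounded case, where the polytope is combinatorially a product of simplices. Morris [8] and Klaus [6] convert programs over such polytopes into Markov decision problems, with the partition of the columns given.

The usual definition of a Leontief substitution system [9], [14] requires only $Db\ge0$, and zeros are the rule in applications. They occur for a decision process started in one state, for a finite-horizon dynamic program, and for the paths of an acyclic network. These polytopes are typically not simple, and one system may admit exponentially many partitions.

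We determine the complexity of the problem under this definition. There are three main results.

1. A bounded system can be tested, and converted if possible, in polynomial time (Theorem 4.5).
2. Without boundedness, the problem is NP-complete (Theorem 5.2). The same proof shows that it is NP-hard to decide whether a linear change of variables leaves at most one positive coefficient in each of a set of inequalities. By contrast, the Boolean analogue, renaming clauses into Horn form, is polynomial [7].
3. For a bounded system with a strictly positive solution, the admissible partitions have a combinatorial description (Theorem 3.3), and any two of them are connected by exchanges (Theorem 4.6).

The first and third results are Leontief counterparts of the conversion of linear programs to network problems by Bixby and Cunningham [1] and of Whitney's 2-isomorphism theorem [15]. Our proofs do not use those results.

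The paper is arranged as follows. Section 2 fixes notation and collects known facts. Section 3 characterizes the partitions and introduces exchanges. Section 4 gives the algorithm, and Section 5 the hardness proof. Section 6 draws the consequences for cone orderings and for polytopes.

## 2. BACKGROUND

### 2.1. Basic Definitions and Notations.

Throughout, $A\in R^{n\times N}$ has rank $n$, $E=\{1,\dots,N\}$, and
$$P=P(A,b)=\{x\ge0: Ax=b\}.$$
We write $A_e$ for a column, $A_X$ for the columns indexed by $X$, $D_{i\cdot}$ for a row, $\mathbf 1$ for a vector of ones, and $\mathrm{pos}(A)$ for the cone generated by the columns. Vector inequalities are componentwise.

A *support* is a set $\{e: x_e>0\}$ with $x\in P$. A union of supports is a support. The system $(A,b)$ is *bounded* if $Ax=0,\ x\ge0$ imply $x=0$. For nonempty $P$, this says that $P$ is bounded. The system is *proper* if it is bounded and $E$ is a support.

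A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. A Z-matrix $M$ is a *K-matrix* if $Mx>0$ for some $x\ge0$. A matrix $L$ is *pre-Leontief* if no column has two positive entries, and *Leontief* if in addition $Lx>0$ for some $x\ge0$. We call $(A,b)$ *hidden Leontief* if there is a nonsingular $D$ such that
$$L=DA \text{ is Leontief}\quad\text{and}\quad d=Db\ge0. \tag{2.1}$$

Given (2.1), we call the rows *states* and the columns *actions*. The *class* $H_i$ consists of the $e$ with $L_{ie}>0$; these are the actions at state $i$. A *policy* $B$ selects one action from each class, so that $L_B$ is a Z-matrix. Action $e$ *leads to* state $j$ if $L_{je}<0$, and $j$ is *initial* if $d_j>0$.

A *path along* $X\subseteq E$ is a sequence of states, each having an action in $X$ which leads to the next. We denote by $R(X)$ the set of states reachable from the initial states along $X$, the initial states included. We denote by $I(X)$ the set of states having an action in $X$.

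### 2.2. Known Results.

We use the theorems of the alternative and the polynomial solvability of linear programs, including the computation of optimal vertices [12]. For a Z-matrix $M$, being a K-matrix is equivalent to having a nonnegative inverse, and also to $y^TM>0$ for some $y\ge0$. Principal submatrices of K-matrices are K-matrices [4].

The next three facts are standard; see [13] for the first and [14] for the theory behind the others. Short proofs are included.

**Proposition 2.1.** Let $M$ be a Z-matrix with $M\mathbf 1\ge0$. Suppose that for each $i$, either $(M\mathbf 1)_i>0$ or $M_{ij}<0$ for some $j<i$. Then $M$ is a K-matrix.

**Proof:** Put $x_i=1-\epsilon^i$. Then
$$(Mx)_i=(M\mathbf 1)_ix_i+\sum_{j\ne i}|M_{ij}|(\epsilon^j-\epsilon^i),$$
which is positive for small $\epsilon>0$. ∎

**Proposition 2.2.** Assume (2.1). Then $L_B$ is a K-matrix for some policy $B$, and hence $P\neq\emptyset$. If the system is bounded, then $y^TL>0$ for some $y>0$. In that case the classes partition $E$ and every policy gives a K-matrix.

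**Proof:** Take $c=Lx>0$ with $x\ge0$. A basic solution of $Lz=c,\ z\ge0$ has at most $n$ positive components, and has one in each class. This gives $B$. In the bounded case Gordan's theorem gives $y^TL>0$, and $y^T=(y^TL_B)L_B^{-1}>0$. The other assertions follow. ∎

**Proposition 2.3.** Assume (2.1) for a bounded system. A set $X$ is a support if and only if $I(X)=R(X)$. In that case, the rows of $(L_X,d)$ outside $I(X)$ vanish and $\operatorname{rank}A_X=|I(X)|$. The corresponding face of $P$ thus has dimension $|X|-|I(X)|$.

**Proof:** Let $X$ be the support of $x$. For $i\notin I(X)$, the $i$-th equation expresses $d_i\ge0$ as a sum of nonpositive terms. So that row of $(L_X,d)$ vanishes, and $R(X)\subseteq I(X)$. The remaining rows of $L_X$ contain a K-matrix, which gives the rank.

Put $J=I(X)\setminus R(X)$. The equations in $J$ read $\sum L_{Je}x_e=0$, where $e$ runs over the actions of $X$ at states of $J$. For these actions $y_J^TL_{Je}\ge y^TL_e>0$. Hence $J$ is empty.

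Conversely, let $I(X)=R(X)$. Form the matrix $M$, indexed by $I(X)$, whose $i$-th column is the restriction of $\sum_{e\in X\cap H_i}L_e$. It is a K-matrix, so $z=M^{-1}d_{I(X)}\ge0$. The equations $M_{ii}z_i=d_i+\sum_{j\ne i}|M_{ij}|z_j$ and reachability give $z>0$. Set $x_e=z_i$ for $e\in X\cap H_i$, and $x_e=0$ off $X$. ∎

## 3. LEONTIEF PARTITIONS

In this section and the next, the system is bounded. A partition of $E$ into $n$ sets is a *Leontief partition* if it is the family of classes for some $D$ satisfying (2.1). We begin with two routine reductions.

**Proposition 3.1.** A partition $H_1,\dots,H_n$ is Leontief if and only if the linear system
$$D_{i\cdot}A_e\le0\ \ (e\notin H_i),\qquad Db\ge0,\qquad \mathbf 1^TDA\ge\mathbf 1^T \tag{3.1}$$
has a solution. Every solution satisfies (2.1).

**Proof:** For necessity, scale the rows of $D$ by a large multiple of the vector $y$ in Proposition 2.2. Conversely, (3.1) makes each $DA_B$ a Z-matrix with positive column sums, hence a K-matrix. ∎

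Suppose $P\ne\emptyset$. Let $X$ be the largest support and $m=\operatorname{rank}A_X$. After row operations, $(A_X,b)$ consists of $m$ rows $(A',b')$ followed by zero rows. The system $(A',b')$ is proper. If $X$ is empty, we regard it as hidden Leontief.

**Proposition 3.2.** The system $(A,b)$ is hidden Leontief if and only if $(A',b')$ is. For rational data, a Leontief partition of the latter can be extended to one of the former in polynomial time.

**Proof:** For necessity, keep the rows in $I(X)$ and apply Proposition 2.3.

For sufficiency, let $D'$ satisfy (2.1) for $(A',b')$. By duality, some linear functional vanishes on $A_X$ and is positive on the other columns. Thus $X$ is the set of columns in a face of $\mathrm{pos}(A)$. By linear programming, find a chain of faces with column sets
$$X=X_m\subset X_{m+1}\subset\dots\subset X_n=E,\qquad \operatorname{rank}A_{X_i}=i.$$
Let the row vector $h_i$ vanish on $A_{X_i}$ and be positive on the other columns. Note that $h_ib=0$.

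For $i\le m$, let $D_{i\cdot}=(D'_{i\cdot},0)-\lambda h_m$. For $i>m$, let $D_{i\cdot}=h_{i-1}-\lambda h_i$. When $\lambda$ is large, $DA$ is pre-Leontief. Its classes are those of $D'A'$ together with the sets $X_i\setminus X_{i-1}$. A policy gives a block triangular Z-matrix whose diagonal blocks are K-matrices, and such a matrix is a K-matrix. Finally, $Db=(D'b',0)\ge0$. ∎

From here to the end of Section 4, we assume that the system is proper, except where stated otherwise.

**Theorem 3.3.** For a proper system and a partition of $E$ into $n$ sets, the following are equivalent:

(3.2a) The partition is Leontief.

(3.2b) Its sets can be numbered $H_1,\dots,H_n$ so that, for each $i$, no $x\in P$ is zero on $H_i$ and strictly positive on $H_1\cup\dots\cup H_{i-1}$.

For $i=1$, the condition says that no $x\in P$ is zero on $H_1$.

**Proof:** Assume (3.2a). Since $E$ is a support, all states are reachable. Number them so that each is initial or is led to by an action at an earlier state. Proposition 2.3 gives (3.2b).

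Assume (3.2b), and consider the cone
$$\{(x,t)\ge0: Ax=tb,\ x_{H_i}=0\}.$$
Either $t$ or some $x_e$ with $e$ in an earlier set vanishes on the whole cone. Otherwise a sum of its points, rescaled, would violate (3.2b). Farkas' lemma therefore gives a row $D_{i\cdot}$ such that
$$D_{i\cdot}A_e\le0\ \ (e\notin H_i),\qquad D_{i\cdot}b\ge0,$$
with strict inequality for $b$ or for some $e$ in an earlier set.

Take a strictly positive $x^*\in P$ and put $M_{ij}=D_{i\cdot}\sum_{e\in H_j}A_ex^*_e$. Then $M$ is a Z-matrix with $M\mathbf 1=Db$, and it is a K-matrix by Proposition 2.1. Hence $D$ is nonsingular and $DA$ is Leontief. By Proposition 2.2 every column has a positive entry, so the classes are exactly the $H_i$. ∎

We next describe how one Leontief partition gives rise to another. Let $E^0=E\cup\{0\}$ and
$$\Omega=\{(x_0,x)\ge0: Ax=x_0b\}.$$
The *shadow* $\sigma(S)$ of $S\subseteq E^0$ is the set of coordinates which vanish at every point of $\Omega$ that vanishes on $S$. It can be computed by one linear program. Clearly $S\subseteq\sigma(S)$, and $S'\subseteq\sigma(S)$ implies $\sigma(S')\subseteq\sigma(S)$.

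Let $S\subseteq E$. If some support is disjoint from $S$, then $E\setminus\sigma(S)$ is the largest such support. Otherwise $\sigma(S)=E^0$, by boundedness.

Fix a form (2.1). For a nonempty proper subset $g$ of a class $H_k$, let $U(g)$ be the set of states outside $R(E\setminus g)$.

**Lemma 3.4.** We have $k\notin U(g)$ and
$$\sigma(g)=g\cup\bigcup_{j\in U(g)}H_j .$$
If $g'$ is a nonempty proper subset of $H_j$ with $j\in U(g)$, then $U(g')\subsetneq U(g)$.

**Proof:** A shortest path from the initial states to $k$ uses no action at $k$, so $k\notin U(g)$. Let $X$ consist of the actions outside $g$ at the states of $R(E\setminus g)$. Then $I(X)=R(X)=R(E\setminus g)$. By Proposition 2.3, $X$ is the largest support disjoint from $g$. This proves the formula.

Thus $U(g)$ consists of the states whose whole class lies in $\sigma(g)$. The last assertion follows from $\sigma(g')\subseteq\sigma(g)$ and $j\notin U(g')$. ∎

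**Definition 3.5.** Let $g$ be a nonempty proper subset of a class $H_k$, and let $H_j$ be a class with $\sigma(H_j)=\sigma(g)$. The *exchange* of $g$ and $H_j$ replaces $H_k$ and $H_j$ by
$$H_k'=(H_k\setminus g)\cup H_j,\qquad H_j'=g,$$
and leaves the other classes $H_i'=H_i$ unchanged.

**Lemma 3.6.** An exchange produces a Leontief partition, and its inverse is an exchange.

**Proof:** By Lemma 3.4, $j\in U(g)$. Number the states as in the first part of the proof of Theorem 3.3, beginning with those of $R(E\setminus g)$. Then $k<j$. Order the new sets in the same way, except that $H_j'$ is placed immediately after $H_k'$.

For every $i$, a feasible vector vanishes on $H_i'$ if and only if it vanishes on $H_i$. For $i\ne j$, the new sets preceding $H_i'$ cover the old sets preceding $H_i$. So (3.2b) holds for these $i$. It also holds for $j$, because a feasible vector vanishing on $g$ vanishes on $H_j\subseteq H_k'$.

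The inverse operation is the exchange of $H_j\subsetneq H_k'$ with the class $g$. ∎

**Example.** The system
$$x_1+x_2+x_3=1,\qquad -x_2-x_3+x_4+x_5=0,\qquad x\ge0$$
describes a square pyramid. One exchange turns its partition $\{1,2,3\},\{4,5\}$ into $\{1,4,5\},\{2,3\}$. No Leontief form has $Db>0$, since the apex has only one positive coordinate. The direct sum of $m$ copies has at least $2^m$ Leontief partitions.

## 4. RECOGNITION OF BOUNDED SYSTEMS

We build a partition by starting with singletons and merging two sets at a time. The basic observation is that if the supports of two vertices differ by the replacement of one column, then the two columns involved belong to the same class. Classes which are already complete should be disregarded in this comparison. We do not know which these are, so we mark a family of candidates and prove that the wrongly marked ones do no harm.

Let $\mathcal G$ be a partition of $E$ into more than $n$ sets, called *groups*. The following procedure uses only $A$, $b$ and $\mathcal G$. Ties are broken by any fixed rule.

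**Step 1 (marking).** Examine the groups in nondecreasing order of $|\sigma(g)|$. When $g$ is examined, let $Y$ be the union of $g$ and the already marked groups contained in $\sigma(g)$. Mark $g$ if
$$\sigma(\sigma(g)\setminus Y)=\sigma(g).$$

**Step 2 (walk).** Let $\bar A$ have one column $\sum_{e\in g}A_e$ for each group $g$, and put $\bar P=P(\bar A,b)$. Its supports are sets of groups. Find a vertex of $\bar P$, with support $Z$, and repeat the following.

(i) For each group $f\notin Z$, find an adjacent vertex whose support contains $f$.

(ii) Among these supports, select a $Z'$ such that $Z\setminus Z'$ contains exactly one unmarked group $h$.

(iii) If $Z'\setminus Z$ contains exactly one unmarked group $h'$, return $h,h'$. If it contains two or more, replace $Z$ by $Z'$.

The procedure *fails* if an instruction cannot be carried out, or if neither case of (iii) applies.

For (i), maximize $w_f$ subject to
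$$\bar Aw=0,\qquad w_g\ge0\ \ (g\notin Z),\qquad \sum_{g\notin Z}w_g=1,$$
and follow the edge given by an optimal vertex. Each replacement in (iii) increases the number of unmarked groups in $Z$, and $|Z|\le n$. Hence the procedure solves $O(nN)$ linear programs.

**Proposition 4.1.** Suppose that $\mathcal G$ refines a Leontief partition $\mathcal H$. Then the procedure does not fail. Moreover, exchanges transform $\mathcal H$ into a Leontief partition which is refined by $\mathcal G$ and has the returned groups $h,h'$ in one class.

The proof needs some preparation. A group with $\sigma(g)=E^0$ is always marked, since $\sigma(\{0\})=E^0$. For any other group, let $Y(g)$ be the union of $g$ and all groups within $\sigma(g)$ that are marked at the end of Step 1. We claim that
$$g\text{ is unmarked}\iff\text{some support }X\text{ satisfies }\ \emptyset\ne X\cap\sigma(g)\subseteq Y(g). \tag{4.1}$$
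Indeed, the test in Step 1 fails exactly when such a support exists with $Y$ in place of $Y(g)$. As $Y\subseteq Y(g)$, this proves the forward implication. If $g$ is marked, consider the last marked group having the same shadow. Every marked group within $\sigma(g)$ has a shadow contained in $\sigma(g)$, and so was examined no later than that group. Its test therefore used $Y=Y(g)$, and no such support exists.

Next we normalize $\mathcal H$. Suppose that a marked group $g$ is a proper subset of a class, and has the same shadow as a class which is not a marked group. Exchange the two. The result is still refined by $\mathcal G$, and one more class is a marked group. After at most $n$ exchanges we have:

(4.2) If a marked group is a proper subset of a class, then every class with the same shadow is a marked group.

Fix a form (2.1) for this partition. Call a state *settled* if its class is a marked group, and *open* otherwise. Call a marked group *false* if it is a proper subset of a class. Every group at an open state is unmarked or false.

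For a false group $g$, consider the paths which begin with an action of $g$ and whose intermediate states are settled states of $U(g)$. Let $W(g)$ be the set of open states of $U(g)$ at which such a path ends.

**Lemma 4.2.** Let $g$ be false. Every support of $P$ which meets $g$ has an action at a state of $W(g)$. Moreover, $|W(g)|\ge2$.

**Proof:** Suppose that $X$ is a support, $a\in X\cap g$, and $I(X)\cap W(g)=\emptyset$. Let $J$ be the set of states of $U(g)$ reached by paths along $X$ which begin with $a$ and then remain in $U(g)$. Then $J\subseteq I(X)$. All states of $J$ are settled, since the first open state of $U(g)$ on such a path would lie in $W(g)$. Put
$$X'=(E\setminus\sigma(g))\cup\{a\}\cup\bigcup_{j\in J}(X\cap H_j).$$
By Lemma 3.4, $I(X')=R(X')=R(E\setminus g)\cup J$. So $X'$ is a support with $\emptyset\ne X'\cap\sigma(g)\subseteq Y(g)$, contrary to (4.1).

Applying the first assertion to $E$ shows that $W(g)\ne\emptyset$. If $W(g)=\{j\}$, the same assertion gives $g\subseteq\sigma(H_j)$. Since also $H_j\subseteq\sigma(g)$, the two shadows are equal. As $j$ is open, this contradicts (4.2). ∎

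**Lemma 4.3.** The class of every open state contains at least two groups.

**Proof:** Otherwise some class is a single unmarked group $u$. Then $X_0=E\setminus\sigma(u)$ is a support, and (4.1) gives a support $X$ with
$$\emptyset\ne X\cap\sigma(u)\subseteq Y(u).$$

Some $a\in X\cap\sigma(u)$ is an action at a state of $I(X_0)$. If not, no path along $X$ from an initial state could leave $I(X_0)$, and we would have $X\subseteq X_0$. The group of $a$ lies in $Y(u)$. It is not a whole class, because its class meets $X_0$. It is therefore different from $u$, and false.

Among the false groups which lie in $\sigma(u)$ and meet $X$, choose $g$ with $U(g)$ minimal. By Lemma 4.2, $X$ has an action $a'$ at an open state of $U(g)$. Since $a'\in\sigma(g)\subseteq\sigma(u)$, its group lies in $Y(u)$, and so is either false or equal to $u$. The first case contradicts minimality, by Lemma 3.4. Thus $u\subseteq\sigma(g)$. It follows that $\sigma(u)=\sigma(g)$, contrary to (4.2). ∎

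The aggregated system $(D\bar A,Db)$ is bounded and Leontief, with the same states. Its actions are the groups, and a group leads to a state exactly when one of its members does. Hence Proposition 2.3 applies to $\bar P$. In particular, $\bar P$ has a strictly positive point.

**Lemma 4.4.** Let $Z,Z'$ be supports of $\bar P$. If $Z\setminus Z'$ contains a false group, then it contains at least two unmarked groups.

**Proof:** Let $g\in Z\setminus Z'$ be false. Then $Z'$ has no group at a state of $U(g)$. So it suffices to show that, for every false $g\in Z$, the support $Z$ has two unmarked groups at states of $U(g)$. We use induction on $|U(g)|$.

Since $g\in Z$ and a settled state has only one group, $W(g)\subseteq R(Z)=I(Z)$. By Lemma 4.2, $Z$ has groups at two open states of $U(g)$. If both are unmarked, we are done. Otherwise one of them is a false group $g'$ with $U(g')\subsetneq U(g)$, and the induction hypothesis applies. ∎

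**Proof of Proposition 4.1:** Let $Z$ be the support of a vertex of $\bar P$. By Proposition 2.3, it has exactly one group at each state of $I(Z)$. Instruction (i) can be carried out because $\bar P$ is bounded and has a strictly positive point.

We show that (ii) can be carried out. There are more than $n$ groups, so some state is open. The first open state on a path from an initial state belongs to $I(Z)$. Among the open states of $I(Z)$, choose $l$ at the greatest distance, along $Z$, from the initial states. Let $z$ be the group of $Z$ at $l$. By Lemma 4.3 there is another group $f$ at $l$. Let $Z'$ be the support found for $f$ in (i).

The set $Z\cup Z'$ is the support of an edge. By the dimension formula, it has two groups at $l$ and one at each of its other states. In particular $z\notin Z'$.

Let $i\ne l$ be an open state of $I(Z)$. A shortest path to $i$ along $Z$ avoids $l$. By induction along this path, each of its states lies in $I(Z')$ and has the same group in $Z'$ as in $Z$. Thus $Z\setminus Z'$ consists of $z$ and groups at settled states. By Lemma 4.4, $z$ is not false. It is therefore the only unmarked group in $Z\setminus Z'$, and a selection is possible.

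Now let $Z'$ be whichever support is selected in (ii). The two vertices are distinct, so they use different groups $z\in Z$ and $z'\in Z'$ at some common state. Otherwise, induction along paths from the initial states would give $Z=Z'$. That state is open. By Lemma 4.4, $z$ is not false, so $z=h$.

If $Z'\setminus Z$ has at least two unmarked groups, the walk continues. If it has fewer, Lemma 4.4 shows that $z'$ is not false, so $z'$ is its unique unmarked group. The procedure then returns $z,z'$, which lie in one class. ∎

**Theorem 4.5.** For a bounded rational system $(A,b)$, not necessarily proper, one can decide in polynomial time whether it is hidden Leontief, and find $D$ satisfying (2.1) if it is. The algorithm solves $O(nN^2)$ linear programs of polynomial size.

**Proof:** If $P=\emptyset$, the answer is no. Otherwise Proposition 3.2 reduces the problem to a proper system.

Start with the partition into singletons. Apply the procedure, merge the two groups returned, and continue until $n$ groups remain. Then solve (3.1). Answer no if the procedure fails or (3.1) is infeasible.

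A positive answer is correct by Proposition 3.1. If a Leontief partition exists, Proposition 4.1 shows inductively that the current partition always refines one. The final partition has $n$ sets, so it is itself Leontief. ∎

**Theorem 4.6.** Any two Leontief partitions of a proper system are connected by a sequence of exchanges.

**Proof:** The successive merges are defined for real data as well, and depend only on $(A,b)$. By repeated use of Proposition 4.1, every Leontief partition can be transformed by exchanges into the final partition of the algorithm. Exchanges are reversible by Lemma 3.6. ∎

## 5. UNBOUNDED SYSTEMS

Without boundedness, a new phenomenon appears. There can be three columns, any two of which can be made nonpositive in a Leontief form, although all three cannot. Such columns can represent a clause. Let
$$\Gamma=\begin{pmatrix}-1&0&0&0&0&1&1&-1\\0&-1&0&1&0&-1&0&1\\0&0&-1&0&1&0&-1&1\end{pmatrix}.$$

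**Lemma 5.1.** The matrix $\Gamma$ has the following properties:

(5.1a) $\mathrm{pos}(\Gamma)=R^3$.

(5.1b) For each $i\in\{1,2,3\}$ there is a nonsingular $D^i$ such that $D^i\Gamma$ is pre-Leontief and, among its first three columns, only column $i$ has a positive entry.

(5.1c) If $D$ is nonsingular and $D\Gamma$ is pre-Leontief, then one of the first three columns of $D\Gamma$ has a positive entry.

**Proof:** Columns 1 to 5 and the sum of columns 4 and 6 are the six signed unit vectors. This proves (5.1a).

For (5.1b), denote the rows of $\Gamma$ by $r_1,r_2,r_3$, and use the following table.

| $i$ | rows of $D^i\Gamma$ | positions of their positive entries |
|---|---|---|
| 1 | $-r_1,\ \ r_1+r_2,\ \ r_1+r_3$ | $\{1,8\},\ \{4,7\},\ \{5,6\}$ |
| 2 | $r_1+r_2,\ \ -r_2,\ \ r_3$ | $\{4,7\},\ \{2,6\},\ \{5,8\}$ |
| 3 | $r_1+r_3,\ \ r_2,\ \ -r_3$ | $\{5,6\},\ \{4,8\},\ \{3,7\}$ |

Suppose that (5.1c) fails. Then the columns $p,q,s$ of $D$ are nonnegative. The last five columns of $D\Gamma$ are
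$$q,\quad s,\quad p-q,\quad p-s,\quad q+s-p.$$
Each of $q,s$ has exactly one nonzero entry. By nonsingularity, we may permute the rows so that these entries are $q_2$ and $s_3$, and then $p_1>0$.

Both $p-q$ and $p-s$ are positive in the first row. The former therefore forces $p_3=0$, and the latter forces $p_2=0$. But then $q+s-p$ has two positive entries, a contradiction. ∎

**Theorem 5.2.** Deciding whether a rational system $(A,b)$ is hidden Leontief is NP-complete. It remains so when $b=0$ and $A$ has entries $0,\pm1$, with at most three nonzero entries in each column.

**Proof:** *Membership in NP.* A certificate consists of disjoint sets $H_1,\dots,H_n$ and a policy $B$ for which the linear system
$$D_{i\cdot}A_e\le0\ \ (e\notin H_i),\qquad Db\ge0,\qquad \mathbf 1^TDA_B\ge\mathbf 1^T$$
is feasible. Any solution makes $DA_B$ a K-matrix, and so satisfies (2.1). Conversely, given (2.1), take $B$ from Proposition 2.2. Scaling the rows of $D$ by the positive vector $L_B^{-T}\mathbf 1$ gives a solution.

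*The construction.* We reduce from satisfiability with three literals, on distinct variables, in each clause [5]. Make 31 copies of every clause, and call the copies *blocks*.

Each block receives three coordinates of its own, and eight columns which equal $\Gamma$ in these coordinates and vanish elsewhere. Label its first three columns with the literals of its clause. For every two labelled columns carrying complementary literals, append their sum as a further column. This defines $A$. Put $b=0$.

By (5.1a), $\mathrm{pos}(A)$ is the whole space. Hence, for nonsingular $D$, the matrix $DA$ is Leontief as soon as it is pre-Leontief.

*Suppose the formula is satisfiable.* Fix a satisfying assignment, and in each block choose the position $i$ of a true literal. Let $D$ be block diagonal with the corresponding matrices $D^i$. The columns of each block are transformed as in (5.1b). In an appended column, at least one summand was not chosen, and its image is nonpositive. So $DA$ is pre-Leontief.

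*Suppose $D$ is nonsingular and $DA$ is pre-Leontief.* The columns of $D$ fall into triples, one for each block. Some term in the corresponding Laplace expansion of $\det D$ is nonzero. We can therefore assign three rows of $D$ to each block $\beta$, using every row once, so that each resulting $3\times3$ submatrix $D_\beta$ is nonsingular.

The matrix $D_\beta\Gamma$ is a submatrix of $DA$. By (5.1c), there are a labelled column $u_\beta$ of the block and a row $\rho_\beta$ assigned to it such that $\rho_\beta u_\beta>0$. We say that $\beta$ *selects* the label of $u_\beta$. The rows $\rho_\beta$ are distinct.

Say that $\beta'\ne\beta$ *touches* $\beta$ if $\rho_{\beta'}$ is nonzero on the coordinates of $\beta$. By (5.1a), any row of $D$ which is nonzero on those coordinates is positive on one of the eight columns of $\beta$. No two rows are positive on the same column. So there are at most eight such rows, and three of them are assigned to $\beta$. Hence at most five blocks touch $\beta$.

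If $\beta$ and $\beta'$ select complementary literals, then one touches the other. Otherwise both $\rho_\beta$ and $\rho_{\beta'}$ would be positive on the column $u_\beta+u_{\beta'}$.

For each clause, choose a literal selected by at least 11 of its 31 copies. Suppose that two chosen literals are complementary, and take 11 copies selecting each. In each of the $121$ resulting pairs, one block touches the other. But these 22 blocks are touched at most $110$ times in all, a contradiction. So the chosen literals are consistent, and making them true satisfies the formula. ∎

**Remark.** The same instances show that it is NP-hard to decide whether $DA$ is pre-Leontief for some nonsingular $D$. The proof is also unaffected if a separate equation $x_{N+1}=1$ is appended, so the hardness does not depend on $b$ being zero.

## 6. CONE ORDERINGS AND POLYTOPES

We now return to the setting of [9]. For nonsingular $D$, the simplicial cone $C=\mathrm{pos}(D^T)$ orders $R^n$ by $y\le_Cy'$ if $y'-y\in C$. In the coordinates $v$ given by $y=D^Tv$, this is the usual ordering, and meets are componentwise minima. The function $b^Ty$ is isotone exactly when $Db\ge0$. Put
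$$T_c=\{y: A^Ty\ge c\}.$$

**Corollary 6.1.** Given rational $A$ of full row rank and rational $b$, consider the following question. Is there a simplicial cone ordering under which $b^Ty$ is isotone, and every nonempty $T_c$ is closed under meets and has a least element?

This question is NP-complete, even for $b=0$. If $T_c$ is nonempty for every $c$, it can be answered in polynomial time, and the ordering can be found when it exists.

**Proof:** The condition on the sets $T_c$ is equivalent to $L=DA$ being Leontief. This goes back to [2], and we recall the argument in the coordinates $v$.

Let $L$ be Leontief. An inequality with at most one positive coefficient is preserved by meets. For $B$ as in Proposition 2.2, $L^Tv\ge c$ implies $v\ge L_B^{-T}c_B$. So $\mathbf 1^Tv$ has a minimizer on each nonempty set, and this minimizer is the least element.

Conversely, suppose that $L_{ie},L_{je}>0$ with $i\ne j$. Take $c_e=1$ and the other components of $c$ sufficiently negative. The $i$-th and $j$-th unit vectors, divided by $L_{ie}$ and $L_{je}$, are then feasible, while their meet $0$ is not. Thus closure under meets makes $L$ pre-Leontief. The least element of the cone $T_0$ must be $0$, so $L^Tv\ge0$ implies $v\ge0$. Farkas' lemma gives $x\ge0$ with $Lx=\mathbf 1$.

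Finally, all $T_c$ are nonempty if and only if $A^Ty>0$ is solvable, that is, if and only if the system is bounded. Apply Theorems 4.5 and 5.2. ∎

Our last result does not depend on the way a polytope is presented. Consider a finite Markov decision process with discount factor $\gamma<1$, initial distribution $d$ and transition distributions $p_e$. Its *state-action polytope* is $P(L,d)$, where the column of an action $e$ at state $i$ is the $i$-th unit vector minus $\gamma p_e$.

**Theorem 6.2.** Let $Q$ be a polytope of dimension $r\ge1$ with $N$ facets. The following are equivalent:

(6.1a) $Q$ is affinely isomorphic to the state-action polytope of a discounted Markov decision process.

(6.1b) $Q$ is affinely isomorphic to $P(L,d)$ for some Leontief $L$ and some $d\ge0$.

(6.1c) The facets of $Q$ can be partitioned into sets $H_1,\dots,H_{N-r}$ such that, for each $i$, the intersection of the facets in $H_i$ is empty or lies in a facet belonging to an earlier set.

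If $Q$ is given by rational linear inequalities, these conditions can be tested in polynomial time.

**Proof:** The equivalence of (6.1a) and (6.1b) is a known scaling argument; compare [6, Lemma 3.7]. The matrix of a discounted process is Leontief. Conversely, given (6.1b), use Proposition 2.2 to scale the rows so that all column sums are positive. Then scale the columns to have sum $1-\gamma$. For $\gamma$ near 1 no entry exceeds 1, and the columns have the required form. Since $r\ge1$, we have $d\ne0$, and $d$ can be scaled to have sum 1.

The facet slacks map $Q$ isomorphically onto the feasible set of a proper system with $N$ variables and rank $N-r$. A face contained in a union of facets lies in one of them. So for this system (6.1c) is exactly (3.2b), and (6.1c) implies (6.1b). The slack system can be computed by linear programming, and Theorem 4.5 gives the polynomial test.

Now assume (6.1b). By Proposition 3.2 we may take the system to be proper. Suppose that a constraint $x_e\ge0$ is redundant. Eliminating $x_e$ gives a proper system with an isomorphic feasible set, one variable fewer, and rank smaller by one. We show that it is hidden Leontief.

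First we arrange that $\{e\}$ is a class. If it is not, then $U(\{e\})\ne\emptyset$. For otherwise $E\setminus\{e\}$ would be a support by Lemma 3.4, and $x_e\ge0$ would not be redundant. All states are reachable, so $e$ leads to some $j\in U(\{e\})$. Then $\sigma(H_j)=\sigma(\{e\})$, and an exchange makes $\{e\}$ a class.

Number the classes as in (3.2b). A feasible vector which is positive on all classes preceding $\{e\}$ is positive at $e$. Therefore (3.2b) remains true when $\{e\}$ is deleted from the list, and Theorem 3.3 applies to the smaller system.

Repeating this, we reach a hidden Leontief system whose variables correspond one-to-one to the facets of $Q$. Theorem 3.3 now gives (6.1c). ∎

In particular, every polytope combinatorially equivalent to a state-action polytope is affinely isomorphic to one. This extends the known result for products of simplices [6], [8] to processes with arbitrary initial distributions.

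## REFERENCES

[1] Bixby, R. E. and W. H. Cunningham, "Converting linear programs to network problems", Mathematics of Operations Research 5 (1980), 321-357.

[2] Cottle, R. W. and A. F. Veinott, Jr., "Polyhedral sets having a least element", Mathematical Programming 3 (1972), 238-249.

[3] Dantzig, G. B. and A. F. Veinott, Jr., "Discovering hidden totally Leontief substitution systems", Mathematics of Operations Research 3 (1978), doi:10.1287/moor.3.2.102.

[4] Fiedler, M. and V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors", Czechoslovak Mathematical Journal 12 (1962), 382-400.

[5] Garey, M. R. and D. S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[6] Klaus, L., "A strongly polynomial reduction for linear programs over grids", arXiv:1405.1827, 2014.

[7] Lewis, H. R., "Renaming a set of clauses as a Horn set", Journal of the ACM 25 (1978), 134-135.

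[8] Morris, W. D., Jr., "Efficient computation of a canonical form for a generalized P-matrix", arXiv:1204.6345, 2012.

[9] Pang, J. S., "On cone orderings and the linear complementarity problem", MRC Technical Summary Report #1757, University of Wisconsin-Madison, 1977.

[10] Provan, J. S. and L. J. Billera, "Leontief substitution systems and matroid complexes", Mathematics of Operations Research 7 (1982), doi:10.1287/moor.7.1.81.

[11] Saigal, R., "On a generalization of Leontief substitution systems", working paper, Bell Telephone Laboratories, Holmdel, N.J.

[12] Schrijver, A., Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[13] Shivakumar, P. N. and K. H. Chew, "A sufficient condition for nonvanishing of determinants", Proceedings of the American Mathematical Society 43 (1974), 63-66.

[14] Veinott, A. F., Jr., "Extreme points of Leontief substitution systems", Linear Algebra and its Applications 1 (1968), 181-194.

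[15] Whitney, H., "2-isomorphic graphs", American Journal of Mathematics 55 (1933), 245-254.
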